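# Mistake Bounds and Convergence Issues in Confidence-Weighted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-weighted (CW) learning maintains a Gaussian distribution over linear classifiers. After each example, it makes the smallest change in KL divergence that classifies the example correctly with a prescribed probability. The method was designed for separable data, but its existing mistake bound depends on its own iterates and does not show that the number of mistakes is finite. We determine when it is. For dimension $d\ge3$, margin $\gamma\le 1/15$ and confidence parameter $\phi$, let $L=d\log(1+1/(d\gamma))$. If $\phi^2L$ is below an absolute constant, the worst-case number of mistakes is $\Theta\big((d/\phi^2)\log(1+\phi^2/(d\gamma^2))\big)$. If $\phi^2L$ is above another absolute constant, CW can err on every round of an infinite separable sequence. The best choice of $\phi$ gives $\Theta(L^2)$ mistakes. For every $\phi$, we also construct a finite separable training set on which CW cycles forever. Finally, we show that arbitrarily little random label noise can drive its error rate close to $1/2$, while the regularized update keeps its error proportional to the noise rate.

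## 1 Introduction

Online linear classifiers are a standard tool for learning from large data streams. The classical example is the Perceptron, which makes at most $1/\gamma^2$ mistakes on any sequence of unit vectors separable with margin $\gamma$ (Novikoff, 1962). In particular, repeated passes over a separable training set eventually produce a separator.

Confidence-weighted learning (Dredze et al., 2008; Crammer et al., 2008, 2012) also tracks uncertainty about the weights. Its update is a KL projection onto a hard constraint: a classifier drawn from the new distribution must label the current example correctly with probability at least $\eta$. CW performs well on text classification and gave rise to a family of second-order methods. Later members of this family replace the constraint by a penalty, on the grounds that the constraint is suitable only for separable data.

To our knowledge, however, no analogue of Novikoff's theorem has been proved for CW. We therefore ask:

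<center><i>Does confidence-weighted learning stop making mistakes on separable data?</i></center>

We show that the answer depends on the confidence level, and we locate the transition up to constant factors. At low confidence, CW satisfies a Perceptron-type bound. With the right tuning, its mistake bound is even polynomial in $d$ and $\log(1/\gamma)$. At the confidence levels used in practice, it can fail completely. For every $\eta\ge0.85$, there is a sequence in $\mathbb R^{50}$ with margin $1/12$ on which every round is a mistake. Intuitively, the constraint makes each mistake shrink a variance by at least a fixed factor. The distribution can then collapse before its mean reaches a separator.

The failure does not require infinitely many distinct examples. At every confidence level, CW can cycle on a finite separable training set. With random label noise it fails even on i.i.d. data, and lowering the confidence does not help.

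## 2 Preliminaries

In each round, the learner holds a Gaussian $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$, starting from $\mathcal N(0,I)$. It receives $x\ne0$, predicts the sign of $\mu\cdot x$, and observes $y\in\{-1,1\}$. The round is a *mistake* if $y\,\mu\cdot x\le0$.

Fix $\eta\in(1/2,1)$ and let $\phi=\Phi^{-1}(\eta)>0$, where $\Phi$ is the standard Gaussian cdf. We write $c=\sqrt{1+\phi^2}$ throughout. The CW update is

$$
\min_{\mu',\Sigma'}\ D_{\rm KL}\big(\mathcal N(\mu',\Sigma')\,\|\,\mathcal N(\mu,\Sigma)\big)
\quad\text{s.t.}\quad y\,\mu'\cdot x\ \ge\ \phi\sqrt{x^\top\Sigma'x}. \tag{1}
$$

This depends only on the direction of $yx$, so we identify an example with any positive multiple of $yx$. In particular, the labels in our constructions can be chosen to disagree with any fixed tie-breaking label.

A sequence is *$\gamma$-separable* if some $u$ with $\|u\|=1$ satisfies $y\,u\cdot x\ge\gamma\|x\|$ for all of its examples. Let $M(\phi,d,\gamma)$ be the supremum of the number of mistakes of CW over such sequences.

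We use the notation

$$
P=\Sigma^{-1},\qquad h=P\mu,\qquad n=h^\top\Sigma h,\qquad z=\frac{yx}{\sqrt{x^\top\Sigma x}},\qquad m=\mu\cdot z .
$$

Thus $m$ is the learner's margin in standard deviations. When $m=-\phi$, the learner gives probability $\eta$ to the wrong label.

Vectors are *$\Sigma$-orthonormal* if they are orthonormal for the inner product $f^\top\Sigma g$. The columns of a square matrix $F$ are $\Sigma$-orthonormal exactly when $P=FF^\top$. In such a basis, the coefficient of $h$ on a basis vector $f$ is $\mu\cdot f$.

The next lemma restates the closed-form update of Crammer et al. (2008).

**Lemma 1 (One update).** *If $m\ge\phi$, the state is unchanged. Otherwise, let $\lambda>1$ solve $\phi m=(1+\phi^2)/\lambda-\lambda$. Then*

$$
P'=P+(\lambda^2-1)zz^\top,\qquad h'=h+(\phi\lambda-m)z. \tag{2}
$$

*If $z,f_2,\dots,f_d$ are $\Sigma$-orthonormal and $h=mz+\sum_i b_if_i$, then $\lambda z,f_2,\dots,f_d$ are $\Sigma'$-orthonormal and $h'=\phi(\lambda z)+\sum_i b_if_i$. Consequently,*

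$$
n'=n+\phi^2-m^2,\qquad \det P'=\lambda^2\det P,\qquad P\preceq P'\preceq\lambda^2P. \tag{3}
$$

*The factor $\lambda$ is decreasing in $m$. It equals $c$ at $m=0$ and $c^2$ at $m=-\phi$, and it satisfies*

$$
\phi(\phi-m)=(1-1/\lambda)(1+\phi^2+\lambda)\ \ge\ \lambda-1. \tag{4}
$$

## 3 Related work

### 3.1 Constrained updates

Dredze et al. (2008) introduced problem (1) and solved a modified version, with the standard deviation replaced by the variance. Crammer et al. (2008) solved (1) exactly, and theirs is the algorithm we study.

Their mistake bound (see also Crammer et al., 2012) assumes a comparator $\mathcal N(\mu_*,\Sigma_*)$. On every updated example, the comparator must have at least the margin and at most the variance of the learner's next iterate. The bound also contains the term $\mu_*^\top P\mu_*$, where $P$ is the learner's final precision matrix. Both the assumption and the bound therefore depend on the run. Our bounds depend only on $\phi$, $d$ and $\gamma$.

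### 3.2 Regularized updates

AROW (Crammer et al., 2009) replaces the constraint in (1) by penalties. For a parameter $r>0$, it updates whenever $y\,\mu\cdot x<1$, according to

$$
P'=P+xx^\top/r,\qquad h'=h+yx/r. \tag{5}
$$

Related methods include NAROW (Orabona and Crammer, 2010) and soft CW (Wang et al., 2012). The sensitivity of CW to label noise is well documented empirically (Crammer et al., 2009; Hoi et al., 2021). Section 6 proves a separation between (1) and (5).

### 3.3 Second-order and rescaling methods

Our upper bound uses Cauchy–Schwarz in the learner's own metric, as in the analysis of the second-order Perceptron (Cesa-Bianchi et al., 2005). Update (2) is a space dilation in the sense of Shor (1970), and determinant potentials are standard for rescaling algorithms (Dadush et al., 2020).

Logarithmic dependence on $1/\gamma$ is already attainable by other methods, including cutting planes (Maass and Turán, 1994) and the rescaled Perceptron (Dunagan and Vempala, 2008). We do not improve on those methods. Our results characterize CW itself.

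## 4 Mistake bounds

In this section, we determine $M(\phi,d,\gamma)$ in terms of

$$
L=d\log\Big(1+\frac1{d\gamma}\Big),\qquad H=\frac d{\phi^2}\log\Big(1+\frac{\phi^2}{d\gamma^2}\Big).
$$

Note that $L\le1/\gamma$ and $H\le1/\gamma^2$.

Informally, for small $\phi$, a mistake with $m=0$ moves the mean by about $\phi$ standard deviations. It also multiplies that standard deviation by about $1-\phi^2/2$. Repeated steps of this kind in one direction travel only $O(1/\phi)$ standard deviations in total. After $T$ mistakes, the mean can be $\phi\sqrt T$ standard deviations from the origin. Once $T\gg\phi^{-4}$, such steps can no longer turn it far. The learner must therefore finish within about $\phi^{-4}$ mistakes. Finishing takes up to about $L/\phi^2$ mistakes, which suggests a transition at $\phi^2L\approx1$. The next two theorems make this precise.

**Theorem 1 (Low confidence).** *Let $d\ge1$ and $\gamma\in(0,1]$. If $\phi^2L\le1/20$, then*

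$$
M(\phi,d,\gamma)\le\min\{40H,\ 2.2\,L/\phi^2\}.
$$

In particular, $\phi^2\le\gamma/20$ gives at most $40/\gamma^2$ mistakes in every dimension.

**Theorem 2 (Lower bounds).** *Let $d\ge3$, $\gamma\in(0,1/15]$ and $C=3\cdot10^5$.*

*(a) For every $\phi>0$, we have $M(\phi,d,\gamma)\ge H/3000$.*

*(b) If $\phi^2L\ge C$ or $\phi\ge6$, there is an infinite $\gamma$-separable sequence on which every round is a mistake. All but finitely many rounds have $m=-\phi$.*

Both proofs are in the supplementary material. We have not optimized the constants, and failure already occurs at moderate parameter values. The proof of Theorem 2 includes the example with $d=50$ and $\gamma=1/12$, which works for all $\phi\ge1$.

Together, the theorems identify the best guarantee that tuning can achieve.

**Corollary 1.** *For $d\ge3$ and $\gamma\le1/15$, we have $\inf_{\phi>0}M(\phi,d,\gamma)=\Theta(L^2)$.*

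Indeed, $\phi^2=1/(20L)$ gives at most $44L^2$ mistakes. Conversely, a finite bound requires $\phi^2<C/L$. Since $H$ decreases in $\phi$ and $L\gamma\le1$, this implies

$$
H\ge \frac{dL}{C}\log\Big(1+\frac{C}{dL\gamma^2}\Big)\ge \frac{L^2}{C}.
$$

If $\gamma$ is unknown, one can run CW with $\phi^2=2^{-j}$ for $j=1,2,\dots$, restarting after $4^j$ mistakes. By Theorem 1, a run with $2^j\ge20L$ never ends, so the total is still $O(L^2)$.

## 5 Convergence on a fixed training set

The sequence in Theorem 2(b) keeps introducing new examples. One might hope that CW at least converges when it makes repeated passes over a fixed training set. This is false at every confidence level.

**Theorem 3 (Cycling).** *Let $\phi>0$ and let $k$ be an integer larger than $\big(\frac{c+1}{c-1}\big)^2$. There is a list of $8k$ examples in $\mathbb R^{2k}$, separable with positive margin, such that CW errs on at least half of the list in every pass. The classifier at the end of each pass has strictly negative margin on at least $k$ examples.*

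The proof is in the supplementary material. The list consists of four bases. When the learner reaches a basis, that basis is orthogonal in its current metric. After the initial basis, the learner is confidently wrong on half of the vectors in each one. Each later pass returns the learner to its previous state up to scale, and the update ignores scale.

## 6 Label noise

We now turn to i.i.d. data. Fix a noise rate $\rho\in(0,1/2)$, a number $\epsilon\in(0,1)$, and an integer $d>16/(\epsilon^4\rho^2)$. Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. Examples are drawn as follows:

- With probability $\epsilon$, set $x=e_0$.
- Otherwise, set $x=e_0+\xi e_i$, where $i\in\{1,\dots,d\}$ and $\xi\in\{-1,1\}$ are independent and uniform.
- Independently, set $y=1$ with probability $1-\rho$ and $y=-1$ otherwise.

Before the labels are flipped, $u=e_0$ separates the data with margin $1/\sqrt2$. Multiplying $(x,y)$ by a random sign balances the classes and affects neither algorithm. Let $M_T$ be the number of mistakes in $T$ rounds.

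**Theorem 4 (Noise amplification).** *On this distribution, for every $\phi>0$, CW almost surely satisfies*

$$
\liminf_{T\to\infty}M_T/T\ \ge\ (1-\epsilon)/2 .
$$

*For every $r>0$, AROW almost surely satisfies $\limsup_{T\to\infty} M_T/T\le4\rho$.*

The proof is in the supplementary material. Intuitively, CW must fit every flipped label on the informative feature $e_0$, so the weight and variance of that feature decay exponentially. The irrelevant features are rare, and their weights decay more slowly. Eventually they decide every prediction in which they appear.

## 7 Discussion

Separability alone does not make the hard constraint in CW safe. A finite mistake bound requires $\phi^2=O(1/L)$. With a small enough constant this condition is sufficient, and our bound is then tight. Under label noise, no fixed confidence level prevents an error rate close to chance.

We locate the transition only up to absolute constants. Our results concern the exact update (1) with full covariance, and do not cover the diagonal or variance-based variants. Theorems 2 and 3 also choose the order of the examples. Whether CW converges for every $\phi$ under noise-free i.i.d. sampling remains open.

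---

# Supplementary material

## A Proof of Lemma 1

Let $w$ denote the random weight vector. The constraint in (1) involves only the law of $w\cdot z$, which is currently $\mathcal N(m,1)$. By the chain rule for KL divergence, the minimizer keeps the conditional law of $w$ given $w\cdot z$. It replaces the marginal by $\mathcal N(m',s^2)$, where $(m',s)$ minimizes

$$
s^2-2\log s+(m'-m)^2\quad\text{subject to}\quad m'\ge\phi s .
$$

The objective is strictly convex, with unconstrained minimizer $(m,1)$. If $m\ge\phi$, nothing changes. Otherwise $m'=\phi s$, and differentiating gives $\phi m=(1+\phi^2)s-1/s$.

Put $\lambda=1/s$. The function $(1+\phi^2)/\lambda-\lambda$ is decreasing, and it equals $\phi^2,0,-\phi^2$ at $\lambda=1,c,c^2$ respectively. Substitution gives (4).

The update multiplies the density of $w$ by the ratio of the densities of $\mathcal N(\phi/\lambda,\lambda^{-2})$ and $\mathcal N(m,1)$ at $w\cdot z$. Comparing quadratic and linear terms in the exponent gives (2).

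If $P=zz^\top+\sum_if_if_i^\top$, then $P'=(\lambda z)(\lambda z)^\top+\sum_if_if_i^\top$. Together with (2), this proves the statement about bases. It also proves (3), since $n$ is the sum of the squared coefficients of $h$. ∎

## B Proof of Theorem 1

Since $L\ge\log2$, we have $\phi^2<0.08$. Let $u$ be the separator. At any time, define

$$
D=\log\det P,\qquad R=\sum(\lambda-1)\,u\cdot z,
$$

where the sum runs over the updates so far. We first prove three inequalities.

Consider one update. If $m\le-\phi$, then $n$ does not increase. Otherwise $|m|<\phi$ and $\lambda<1+\phi^2$, so (4) gives

$$
\phi^2-m^2\le2\phi(\phi-m)\le4(1+\phi^2)\log\lambda .
$$

The update increases $D$ by $2\log\lambda$. Summing over updates,

$$
n\le2.16\,D. \tag{6}
$$

Next, write $P=FF^\top$, where the first column of $F$ is $z$. Then $P'=F'F'^\top$ for $F'=F+(\lambda-1)ze_1^\top$. The nuclear norm of $F$ is $\operatorname{tr}P^{1/2}$. By the triangle inequality, it increases by at most

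$$
(\lambda-1)\|z\|\le(\lambda-1)\,u\cdot z/\gamma .
$$

The AM–GM inequality gives $\operatorname{tr}P^{1/2}\ge de^{D/(2d)}$. Hence

$$
\gamma d\,\big(e^{D/(2d)}-1\big)\le R. \tag{7}
$$

Similarly, $\sqrt{u^\top Pu}=\|F^\top u\|$ increases by at most $(\lambda-1)\,u\cdot z$, so it is at most $1+R$. By (4), $\phi(\phi\lambda-m)\ge\lambda-1$, so (2) implies $R\le\phi\,u\cdot h$. Cauchy–Schwarz now gives

$$
R\le\phi\sqrt{u^\top Pu}\,\sqrt n\le\phi(1+R)\sqrt n. \tag{8}
$$

We claim that $\phi^2n\le1/4$ at all times. This holds initially. Whenever it holds, (8) gives $R\le1$, then (7) gives $D\le2L$, and (6) gives $n\le4.32L$. The next round increases $n$ by at most $\phi^2$, so

$$
\phi^2n'\le4.32\,\phi^2L+\phi^4\le0.216+0.0064<1/4 .
$$

This proves the claim by induction. In particular, $R\le1$ and $D\le2L$ always hold.

By (8) and (6), $R^2\le4\phi^2n\le9\phi^2D$. Put $q=D/(2d)$. Then (7) gives

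$$
\gamma^2d^2(e^q-1)^2\le18\phi^2dq\le18\phi^2d\,(e^q-1).
$$

Therefore

$$
D\le2d\log\Big(1+\frac{18\phi^2}{d\gamma^2}\Big)\le36\phi^2H .
$$

Every mistake has $\lambda\ge c$, so it increases $D$ by at least $\log(1+\phi^2)\ge\phi^2/1.08$. The two upper bounds on $D$ give the theorem. ∎

## C Proof of Theorem 2

We first force many mistakes while controlling the margin. We then show how to continue forever once $n$ is large.

**Lemma 2.** *Let $\phi\le6$, $d\ge3$, and let $T_0\ge1$ be an integer. Put $K=37\exp(4\phi^2T_0/d)$. For some $T\in[T_0,2T_0]$, there are $T$ examples orthogonal to $e_d$ such that:*

1. *every round has $m=0$;*
2. *the final state has $n=\phi^2T$ and $\|P\|\le K$;*
3. *some unit vector $u_0\perp e_d$ has margin at least $1/(\pi\sqrt{KT})$ on all the examples.*

*Proof.* We begin with $N$ rounds in $\mathbb R^2$. Let $(z_1,g_1)$ be the standard basis, put $\theta_t=\arcsin(1/\sqrt t)$, and define

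$$
z_{t+1}=-\cos\theta_t\,(cz_t)+\sin\theta_t\,g_t,\qquad
g_{t+1}=\sin\theta_t\,(cz_t)+\cos\theta_t\,g_t .
$$

Present $z_t$ in round $t$. By Lemma 1 and induction, before that round $(z_t,g_t)$ is $\Sigma$-orthonormal and $h=\phi\sqrt{t-1}\,g_t$. So every round has $m=0$ and $\lambda=c$. Since $z_tz_t^\top\preceq P$, (3) gives $\|z_t\|\le c^{t-1}$.

For a unit vector $u$, write

$$
(u\cdot z_t,\ u\cdot g_t)=A_t(\sin\psi_t,\cos\psi_t),\qquad
(c\,u\cdot z_t,\ u\cdot g_t)=A_{t+1}(\sin\chi_t,\cos\chi_t).
$$

Here $A_t\ge1$ is the value of $\sqrt{u^\top Pu}$ before round $t$. The recursion says that $\psi_{t+1}=\theta_t-\chi_t$. Choose $u$ so that $\chi_N=\psi_{N+1}=\theta_N/2$.

We show by backward induction that

$$
\min\{\chi_t,\psi_{t+1}\}\ge c^{\,t-N}\theta_N/2 .
$$

Suppose this holds at $t$. The two angles are positive and sum to $\theta_t\le\pi/2$, so $\chi_t\in(0,\pi/2)$. By concavity of the arctangent,

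$$
\psi_t=\arctan(c^{-1}\tan\chi_t)\in[\chi_t/c,\ \chi_t].
$$

For $t\ge2$, we also have $\chi_{t-1}=\theta_{t-1}-\psi_t\ge\theta_t-\chi_t=\psi_{t+1}$. This completes the induction.

Using $\sin\psi_t\ge2\psi_t/\pi$ and $\theta_N\ge1/\sqrt N$, we obtain

$$
\frac{u\cdot z_t}{\|z_t\|}\ \ge\ \frac{c^{\,t-N-1}}{\pi\sqrt N\,c^{\,t-1}}=\frac{c^{-N}}{\pi\sqrt N}.
$$

Now let $k=\min\{T_0,\lfloor(d-1)/2\rfloor\}$, $N=\lceil T_0/k\rceil$ and $T=kN\in[T_0,2T_0]$. Run the construction in $k$ disjoint coordinate planes orthogonal to $e_d$. By (2), these runs do not interact. By (3), they end with $n=\phi^2T$ and $\|P\|\le c^{2N}$.

Since $\lfloor(d-1)/2\rfloor\ge d/4$, we have $N\le1+4T_0/d$, and hence $c^{2N}\le K$. Take $u_0$ to be the sum of the $k$ copies of $u$, divided by $\sqrt k$. Its margin is at least $c^{-N}/(\pi\sqrt{kN})\ge1/(\pi\sqrt{KT})$. ∎

**Lemma 3.** *Suppose $(w,g)$ is $\Sigma$-orthonormal and $h=\phi(w+\sqrt T\,g)$ for some $T>1$. Let $\theta=2\arctan(1/\sqrt T)$, and suppose some $\alpha\in(\theta,\pi/2)$ satisfies*

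$$
\tan\alpha\le c^2\tan(\alpha-\theta). \tag{9}
$$

*Then there is an infinite continuation in which every round has $m=-\phi$, and every example lies in the convex cone spanned by $w$ and $w-(\tan\alpha)g$.*

*Proof.* Put $z=\cos\theta\,w-\sin\theta\,g$ and $g'=\sin\theta\,w+\cos\theta\,g$. This pair is $\Sigma$-orthonormal, and

$$
h=\phi\sqrt{T+1}\,\big(\sin\tfrac\theta2\,w+\cos\tfrac\theta2\,g\big)=\phi(-z+\sqrt T\,g').
$$

Present $z$, which has $m=-\phi$. By Lemma 1, the new state satisfies the hypothesis with the pair $(c^2z,g')$ and the same $T$. We can therefore repeat this step forever.

The new cone is spanned by $z$ and $z-c^{-2}(\tan\alpha)g'$. By (9), it is contained in the cone spanned by $z$ and

$$
\cos(\alpha-\theta)\,z-\sin(\alpha-\theta)\,g'=\cos\alpha\,w-\sin\alpha\,g .
$$

Both of these vectors lie in the old cone. The cones are thus nested, and every example lies in the first one. ∎

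We use two facts when applying Lemma 3. First, $\tan\theta=2\sqrt T/(T-1)$, and the choice $\alpha=\pi/4$ is valid whenever

$$
\tan\theta\le\phi^2/(2+\phi^2). \tag{10}
$$

Second, $\{z:u\cdot z\ge\gamma\|z\|\}$ is a convex cone. It therefore suffices to check the margin on the two spanning vectors.

**Part (b) for $\phi\ge6$.** Present $e_1,e_2,e_3$, each of which has $m=0$. The state then has the form in Lemma 3, with $w=ce_3$, $g=c(e_1+e_2)/\sqrt2$ and $T=2$. Here $\tan\theta=2\sqrt2$.

Take $\tan\alpha=4\sqrt2$. Then $\tan(\alpha-\theta)=2\sqrt2/17$, and (9) holds because $c^2\ge34$. The cone is spanned by $e_3$ and $(-4,-4,1)$. The vector $u=(1,1,14)/\sqrt{198}$ has margin greater than $1/15$ on both of these, and on $e_1$ and $e_2$.

**Part (b) for $\phi<6$.** Apply Lemma 2 with $T_0=\lceil(114/\phi^2)^2\rceil$. In the resulting state, put $g=h/(\phi\sqrt T)$. The pair $(e_d,g)$ is $\Sigma$-orthonormal, $g\cdot e_d=0$, and $\|g\|\le\sqrt K$.

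Present $e_d$, which has $m=0$. The state now has the form in Lemma 3 with $w=ce_d$. Condition (10) holds because

$$
\tan\theta\le3/\sqrt T\le\phi^2/38 .
$$

We obtain an infinite continuation in the cone spanned by $e_d$ and $ce_d-g$.

Let $u$ be the normalization of $u_0+2\sqrt K\,e_d$, a vector of length at most $\sqrt{5K}$. Its margin is at least:

- $1/(\pi\sqrt5\,K\sqrt T)$ on the first $T$ examples;
- $2/\sqrt5$ on $e_d$;
- $1/\sqrt{10K}$ on $ce_d-g$, because the unnormalized inner product is at least $c\sqrt K$ and $\|ce_d-g\|\le c\sqrt{2K}$.

So the whole sequence has margin at least $1/(8K\sqrt T)$.

Put $q=C/(2\phi^2d)$. Since $T_0\le2(114/\phi^2)^2$, we have $\sqrt T\le228/\phi^2$ and $K\le37e^q$. Using $qe^q\le e^{2q}-1$ and $\phi^2L\ge C$,

$$
8K\sqrt T\le d\,qe^q\le d\,(e^{2q}-1)\le d\,(e^{L/d}-1)=1/\gamma .
$$

The sequence is therefore $\gamma$-separable.

**Part (a).** By part (b), we may assume $\phi<6$. The first round is always a mistake, so we may also assume $H\ge1500$. Apply Lemma 2 with $T_0=\lfloor H/1500\rfloor\ge H/3000$. With $q=750\phi^2T_0/d$,

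$$
\pi^2KT\le\frac d{\phi^2}\,qe^q\le\frac d{\phi^2}(e^{2q}-1)\le\frac d{\phi^2}\big(e^{\phi^2H/d}-1\big)=\frac1{\gamma^2}.
$$

The sequence is $\gamma$-separable and forces at least $T_0$ mistakes. ∎

**The example in $\mathbb R^{50}$.** Let $\phi\ge1$, which includes all $\eta\ge0.85$. Present $e_1,\dots,e_{50}$. Lemma 3 applies with $w=ce_{50}$, $g=c(e_1+\dots+e_{49})/7$, $T=49$ and $\alpha=\pi/4$, since $\tan\theta=7/24<1/3$ satisfies (10). The vector $(1,\dots,1,9)/\sqrt{130}$ has margin greater than $1/12$ on every $e_i$ and on $w-g$.

## D Proof of Theorem 3

On $\mathbb R^k\times\mathbb R^k$, let $\Lambda=\operatorname{diag}(c^2I,I)$ and $J=\operatorname{diag}(-I,I)$. We write $\mathbf 1$ for an all-ones vector.

**Lemma 4.** *There are an orthogonal matrix $Q$ and a vector $a$ with strictly positive entries such that $G=Q\Lambda/c$ satisfies*

$$
Q\mathbf 1=J\mathbf 1,\qquad Ga=a,\qquad G^4=I .
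$$

*Proof.* We first construct a map on $\mathbb R^2\times\mathbb R^2$. We then extend it and change coordinates.

Define

$$
\kappa=\sqrt{1+c^2},\qquad V=\frac{c-1}{c+1},\qquad X=\frac{\kappa}{c+1},\qquad Y=\frac{2\sqrt c}{c+1}.
$$

These satisfy

$$
V^2+Y^2=1,\qquad Y^2=2-2X^2,\qquad (c+1/c)(1-X^2)=2X^2 .
$$

Consider the two Euclidean orthonormal bases

$$
\mathcal B=\Big(\tfrac{(1,0,c,0)}{\kappa},\ \tfrac{(-c,0,1,0)}{\kappa},\ -e_2,\ e_4\Big),\qquad
\mathcal B'=\Big(\tfrac{(c,0,1,0)}{\kappa},\ \tfrac{(-1,0,c,0)}{\kappa},\ e_2,\ e_4\Big).
$$

Let $a$ be the first vector of $\mathcal B$, and let $\nu=(V,Y,1,0)$. Because $cV+1=c-V=\kappa X$, the coordinates of $\nu$ in $\mathcal B'$ and of $J\nu$ in $\mathcal B$ are both $(X,X,Y,0)$.

Let $O$ be a rotation of $\mathbb R^3$ about the axis $(X,Y,0)$, through an angle with cosine $X^2-1$. The axis vector has squared length $2-X^2$. By Rodrigues' formula, the diagonal of $O$ is

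$$
(2X^2-1,\ \ 1-X^2,\ \ X^2-1).
$$

Let $Q$ be the orthogonal map whose matrix from $\mathcal B'$ to $\mathcal B$ is $\operatorname{diag}(1,O)$. Since $O$ fixes its axis, $Q\nu=J\nu$.

The matrix of $\Lambda/c$ from $\mathcal B$ to $\mathcal B'$ has diagonal $(1,1,-c,1/c)$, and its only other nonzero entry is in position $(1,2)$. In the basis $\mathcal B$, therefore,

$$
G=\begin{pmatrix}1&*\\0&\bar G\end{pmatrix},\qquad \bar G=O\operatorname{diag}(1,-c,1/c).
$$

Thus $Ga=a$. Moreover, $\det\bar G=-1$ and

$$
\operatorname{tr}\bar G=\operatorname{tr}\bar G^{-1}=2X^2-1-(c+1/c)(1-X^2)=-1 .
$$

The characteristic polynomial of $\bar G$ is then $t^3+t^2+t+1$. So $G$ has the four distinct eigenvalues $\pm1,\pm i$, and $G^4=I$.

Extend $Q$ to $\mathbb R^k\times\mathbb R^k$ by swapping the two remaining copies of $\mathbb R^{k-2}$, and pad $\nu$ and $a$ with zeros. On the added coordinates, $G(p,q)=(q/c,cp)$, which has order two. All three identities $Q\nu=J\nu$, $Ga=a$ and $G^4=I$ remain true.

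It remains to change coordinates within each factor. Both components of $\nu$ are unit vectors.

In the first factor, the components of $\nu$ and $a$ have cosine $V$, and $V\in(1/\sqrt k,1)$ by the choice of $k$. By continuity, some vector $(1,\delta,\dots,\delta)$ with $0<\delta<1$ has the same cosine with $\mathbf 1$. An orthogonal map therefore sends the component of $\nu$ to $\mathbf 1/\sqrt k$ and that of $a$ to a strictly positive vector.

In the second factor, the two components are positive multiples of each other. We send that of $\nu$ to $\mathbf 1/\sqrt k$.

The combined change of coordinates commutes with $\Lambda$ and $J$. Conjugating $Q$ by it proves the lemma. ∎

Define $F_0=c\Lambda^{-1}$ and $F_{j+1}=F_j\Lambda Q^\top$, so that $F_j=c^jF_0(G^\top)^j$. The training list consists of the columns of $F_0,F_1,F_2,F_3$, in order. Since $F_{j+4}=c^4F_j$, repeated passes over this list are equivalent to presenting the columns of $F_0,F_1,F_2,\dots$

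The list is strictly separable, because $u=\Lambda a/c$ gives

$$
F_j^\top u=c^jG^ja=c^ja>0 .
$$

We claim that after the columns of $F_j$ have been presented,

$$
P=(F_j\Lambda)(F_j\Lambda)^\top,\qquad h=\phi F_j\Lambda\mathbf 1. \tag{11}
$$

The columns of $F_0$ are positive multiples of the standard basis vectors. Each has $m=0$, so they leave $P=c^2I$ and $h=\phi c\mathbf 1$. This is (11) for $j=0$.

If (11) holds for $j$, then

$$
P=F_{j+1}F_{j+1}^\top,\qquad h=\phi F_{j+1}Q\mathbf 1=\phi F_{j+1}J\mathbf 1 .
$$

Apply Lemma 1 to the columns of $F_{j+1}$ in turn. Each of the first $k$ has $m=-\phi$. Its update multiplies that basis vector by $c^2$ and changes its coefficient to $\phi$, leaving the others unchanged. Each of the last $k$ columns has $m=\phi$ and causes no update. This proves (11) for $j+1$.

Every block therefore contains at least $k$ mistakes. At the end of each block, the first $k$ examples of the next block have strictly negative margin. ∎

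## E Proof of Theorem 4

All limits below hold almost surely. For the state after $t$ rounds, let

$$
\sigma^2=\Sigma_{00},\qquad p_i=P_{ii},\qquad \delta_t=|\mu_0|\max_{i\ge1}\sqrt{p_i},
$$

where subscripts on $\mu$ and $h$ denote coordinates. A round has *type $i$* if $x=e_0\pm e_i$.

**The informative feature collapses.** We use a noise event of fixed probability that forces a step of at least a fixed size, whatever the history. Lazić et al. (2021) use this argument to prove linear regret for KL-constrained policy updates.

After the example $(e_0,+1)$, the constraint gives $\mu_0\ge\phi\sigma$. If the next example is $(e_0,-1)$, it has $m\le-\phi$, and its update divides $\sigma$ by at least $c^2$. By the law of large numbers, such consecutive pairs have limiting frequency $\epsilon^2\rho(1-\rho)\ge\epsilon^2\rho/2$. By (3), $\sigma$ never increases. Hence

$$
\sigma\le(c^2)^{-(\epsilon^2\rho/2-o(1))t}. \tag{12}
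$$

**The other features collapse more slowly.** By (3) and $n\ge0$,

$$
n\le\phi^2t,\qquad \sum_{\text{updates}}m^2\le\phi^2t .
$$

By (4) and Bernoulli's inequality, every update satisfies

$$
\lambda\le1+\phi^2(1+|m|/\phi)\le(c^2)^{1+|m|/\phi}.
$$

The quantity $\sqrt{p_i}$ changes only in rounds of type $i$, and then by a factor of at most $\lambda$. There are $t_i\le(1/d+o(1))t$ such rounds. By Cauchy–Schwarz, the sum of $|m|/\phi$ over their updates is at most $\sqrt{t_it}$. Therefore

$$
\sqrt{p_i}\le(c^2)^{t_i+\sqrt{t_it}}\le(c^2)^{(2/\sqrt d+o(1))t}. \tag{13}
$$

We also have $|\mu_0|\le\sigma\sqrt n\le\sigma\phi\sqrt t$. Since $2/\sqrt d<\epsilon^2\rho/2$, (12) and (13) imply $\delta_t\to0$.

**Predictions follow the last sign seen.** By (2), $P_{ij}=0$ for distinct $i,j\ge1$, and $|P_{0i}|\le p_i$. Row $i$ of $P\mu=h$ reads $P_{0i}\mu_0+p_i\mu_i=h_i$. Put $b_i=h_i/\sqrt{p_i}$. For $x=e_0+\xi e_i$, it follows that

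$$
\big|\sqrt{p_i}\;\mu\cdot x-\xi b_i\big|\le2\delta_t. \tag{14}
$$

Suppose round $t$ has type $i$, with signs $y$ and $\xi$. Cauchy–Schwarz gives $1=(x\cdot e_i)^2\le p_i\,x^\top\Sigma x$. After this round, the constraint in (1) therefore gives $y\sqrt{p_i}\,\mu\cdot x\ge\phi$. By (14),

$$
y\xi b_i\ge\phi-2\delta_t .
$$

The value $b_i$ is unchanged until the next round $t'$ of type $i$. If that round has $y'\xi'=-y\xi$, then before its update

$$
y'\sqrt{p_i}\;\mu\cdot x'\le-\phi+2\delta_t+2\delta_{t'-1}.
$$

The right side is negative for all large $t$, so round $t'$ is a mistake.

The signs $y\xi$ in successive rounds of type $i$ are independent and uniform. They differ from their predecessor with limiting frequency $1/2$. Rounds of types $1,\dots,d$ have total frequency $1-\epsilon$, which proves the claim for CW.

**AROW.** This part is the standard recursive least-squares calculation (compare Crammer et al., 2009). By (5), $\mu$ minimizes

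$$
\mathcal J(w)=r\|w\|^2+\sum_{\text{updates}}(y-w\cdot x)^2=\min\mathcal J+r(w-\mu)^\top P(w-\mu).
$$

With $v=x^\top\Sigma x$, an update increases $\min\mathcal J$ by $(1-y\,\mu\cdot x)^2/(1+v/r)$. It increases $\log\det P$ by $\log(1+v/r)$. On a mistake, these two nonnegative increments sum to at least $1$, because $1/s+\log s\ge1$ for $s\ge1$.

If $N_T$ is the number of flipped labels, we conclude that

$$
M_T\le\mathcal J(e_0)+\log\det P\le r+4N_T+(d+1)\log(1+2T/r).
$$

Since $N_T/T\to\rho$, the claim follows. ∎
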